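# Off-Policy Policy Evaluation under Minimal Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the value of a policy can be learned from trajectories generated by an ever-changing sequence of other policies. Thomas & Brunskill (2016) state that their MAGIC estimator is strongly consistent if every behavior policy covers the evaluation policy and all importance weights share one bound. We replace both hypotheses with a much weaker condition, *robust coverage*. For general state spaces, finitely many actions, and transition densities with finite moments, we show that this condition is necessary and sufficient for consistent estimation throughout a neighborhood of the true MDP. The estimator that attains it uses network flows to weight the data from which a model is built, and can be added to MAGIC as one more return.

## 1. Introduction

Historical data rarely comes from one carefully randomized policy. A deployed system is revised many times, its exploration shrinks, and some of its versions are deterministic. Someone who wants to evaluate a new policy from such a log should first ask whether any amount of this data will reveal the answer.

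Theorem 4 of Thomas & Brunskill (2016) gives a sufficient condition. Their MAGIC estimator converges almost surely if each behavior policy gives positive probability to every action of the evaluation policy, and if the importance weights are bounded uniformly over trajectories and time steps. Every behavior policy must therefore reproduce whole trajectories of the evaluation policy at a fixed rate.

Our first contribution is an estimator that needs far less. Call the data *robustly covering* if each set of state-action pairs reached by the evaluation policy has an infinite expected number of visits, and this remains true under every positive reweighting of individual transitions. Our *flow-weighted model* (FWM) estimator is strongly consistent under robust coverage and a moment condition. It needs no smoothness, no correct model, and no overlap between the evaluation policy and any single behavior policy. A simpler version needs no moment condition and applies whenever the hypotheses of Thomas & Brunskill hold.

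Our second contribution is a converse. When robust coverage fails, every estimator is inconsistent on some arbitrarily nearby MDP. We also show that the more obvious condition, that every relevant set is visited infinitely often, is not sufficient. Theorem 4 combines these results for an extension of MAGIC. Our results concern consistency only: we claim neither convergence rates nor computational efficiency.

## 2. Notation

The state and action spaces, $\mathcal S$ and $\mathcal A$, are standard Borel. The horizon is $L\le\infty$, the discount parameter is $\gamma\in(0,1]$, and $\Gamma:=\sum_{t<L}\gamma^t<\infty$. If $L$ is finite then $S_L$ is terminal. We write $z_t:=(s_t,a_t)$. We call $x=(z_0,\dots,z_t)$ a *path* and $e_t:=(z_{t-1},s_t)$ an *edge*, with $e_0:=s_0$. Capital letters denote the corresponding random variables.

Densities are taken with respect to a known probability measure $\alpha$ on $\mathcal A$ (uniform if $\mathcal A$ is finite) and known probability kernels $\mu_t(ds_t|z_{t-1})$. Let $\lambda$ be the law of the reference process that draws states from $\mu_t$ and actions from $\alpha$. We write $\lambda[\cdot]$ and $\lambda[\cdot|z_t]$ for its expectation and conditional expectation, with $0\cdot\infty:=0$. "Almost everywhere" (a.e.) and "in measure" refer to $\lambda$ or its marginals.

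An MDP has unknown transition densities $f_t(e_t)$, where $f_0$ is the initial density. The reward $R_t\in[-1,1]$ is drawn from an unknown kernel given $(Z_t,S_{t+1})$. Both may depend on $t$. The evaluation policy $\pi_e$ is Markov, its action-value functions are $q_t$, and its value is $v(\pi_e)$. Behavior policies may depend on the path so far.

Let $F_t:=\prod_{\tau\le t}f_\tau(e_\tau)$. Let $p_t^i$ and $p_t^e$ be the products of the action densities of $\pi_i$ and $\pi_e$ along a path. A path generated by $\pi_i$ then has density $F_tp_t^i$, and its importance weight is $\rho_t^i=p_t^e/p_t^i$. The density of $Z_t$ under $\pi_e$, and the set that $\pi_e$ reaches, are
$$d_t:=\lambda[F_tp_t^e\,|\,z_t],\qquad K_t:=\{d_t>0\}.$$

## 3. Off-Policy Policy Evaluation (OPE)

The historical data $D_n$ consists of trajectories $H_1,\dots,H_n$, where $H_i$ is generated by a known policy $\pi_i$ that may depend on earlier trajectories. An estimator is *strongly consistent* if it converges to $v(\pi_e)$ almost surely, and *consistent* if it does so in probability.

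We describe what is known in advance about the behavior policies by *floors*. These are known, deterministic, integrable functions $\ell_t^i\ge0$, given for all $i$ and $t$. For each $t$ we require a deterministic index, possibly unknown, beyond which $p_t^i\ge\ell_t^i$ a.e. on $\{F_t>0\}$. The *exposure* of a path is
$$N_t:=\sum_{i=1}^\infty\ell_t^i\in[0,\infty].$$
Two choices matter most.

- For a *fixed schedule*, meaning a deterministic sequence $\pi_1,\pi_2,\dots$ known in advance, we take $\ell_t^i=p_t^i$.
- Under the hypotheses of Thomas & Brunskill (absolute continuity and $\rho_t^i\le\beta$), we may take $\ell_t^i=p_t^e/i$. This is valid for $i\ge\beta$, and requires knowledge of neither $\beta$ nor the future policies.

Later work has weakened those hypotheses in several ways. Refinements of MAGIC (Bibaut et al., 2019; Su et al., 2020) improve its accuracy but still rest on trajectory importance weights. Marginalized estimators (Xie et al., 2019; Kallus & Uehara, 2020) use ratios of state-action distributions at each time step, with a fixed data distribution. Estimators for multiple loggers (Agarwal et al., 2017; Kallus et al., 2021; Huh & Seo, 2026) treat finitely many policies, and Kallus et al. require coverage only from their mixture. For adaptive contextual bandits, Zhan et al. (2021) prove consistency with action probabilities at least of order $i^{-a}$ for some $a<1/2$. Waudby-Smith et al. (2022) allow unbounded weights but require absolute continuity for each behavior policy. We know of no exact condition in this literature for MDPs with general state spaces and infinitely many behavior policies.

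## 4. Robust Coverage

We now introduce four assumptions. Each theorem says which of them it uses.

For a fixed schedule, $\lambda[F_tN_t\mathbf 1_B(z_t)]$ is the expected number of trajectories with $Z_t\in B$. Assumption 1 therefore says that every set reached by $\pi_e$ is visited infinitely often.

**Assumption 1** (Plain coverage). *For all $t<L$, $\lambda[F_tN_t\,|\,z_t]=\infty$ a.e. on $K_t$.*

Assumption 2 asks that this survive any reweighting of single transitions. It depends on the MDP only through the sets $\{f_t>0\}$, since any other change to $f_t$ can be absorbed into $\varphi_t$.

**Assumption 2** (Robust coverage). *For all $t<L$ and all strictly positive measurable functions $\varphi_0,\dots,\varphi_t$,*
$$\lambda\Big[F_tN_t\prod_{\tau\le t}\varphi_\tau(e_\tau)\,\Big|\,z_t\Big]=\infty\quad\text{a.e. on }K_t.$$

Assumption 3 asks that $K_t$ be reached along paths of infinite exposure. These need not be paths that $\pi_e$ can follow.

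**Assumption 3** (Persistent coverage). *For all $t<L$, $\lambda[\mathbf 1\{F_t>0,\,N_t=\infty\}\,|\,z_t]>0$ a.e. on $K_t$.*

Assumption 4 holds for bounded densities, and so for every finite MDP with uniform reference measures. The moments need not be known.

**Assumption 4** (Finite moments). *$\lambda[f_t^m]<\infty$ for all $t<L$ and $m\in\mathbb N$.*

The hypotheses of Thomas & Brunskill give $N_t=\infty$ wherever $p_t^e>0$, so
$$\text{their hypotheses}\ \Rightarrow\ \text{persistent}\ \Rightarrow\ \text{robust}\ \Rightarrow\ \text{plain}.$$
Persistent coverage also holds for finitely many policies, each scheduled infinitely often, whose state-action distributions jointly cover that of $\pi_e$ at each time step.

In a finite MDP there are finitely many paths of each length, so the three coverage conditions coincide. There, with states fully observed, the maximum-likelihood model is already consistent. The distinctions arise in infinite state spaces.

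## 5. Two Examples

Let $L=3$ and $\mathcal A=\{0,1\}$, and let $\pi_e$ always take action 1. States are independent and uniform on $[0,1]$, so $f_t\equiv1$. Every behavior policy acts uniformly at times 0 and 1. The two examples differ only at time 2.

In *CoverWin*, $\pi_i$ takes action 1 exactly when $|s_0-s_2|\le1/i$. On $K_2$ the exposure is $2\lfloor1/|s_0-s_2|\rfloor$, which is finite a.e., so persistent coverage fails. Robust coverage holds. To see this, fix $(a_0,s_1,a_1)$ and let $\psi(s_0):=\min\{1,\varphi_0\varphi_1\}>0$. By Lebesgue's differentiation theorem, for a.e. $s_2$,
$$\int_{|s_0-s_2|\le1/i}\psi(s_0)\,ds_0\sim\frac{2\psi(s_2)}{i}.$$
These terms have an infinite sum. Multiplying by $\varphi_2>0$ and applying Fubini's theorem gives Assumption 2 at $t=2$. At earlier times $N_t\equiv\infty$.

In *CoverFail*, $\pi_i$ takes action 1 exactly when $|s_1-s_2|\le1/i$. Choosing $\varphi_2=|s_1-s_2|$ off the diagonal gives $N_2\varphi_2\le2$ a.e. on $K_2$, so robust coverage fails.

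For all $i$ and $t$, the distribution of $Z_t$ under $\pi_i$ is the same in the two examples. Yet Theorem 4 shows that consistent evaluation near this MDP is possible in the first and impossible in the second. No condition on this MDP's state-action distributions alone can separate them.

## 6. Flow-Weighted Model (FWM) Estimator

FWM builds an approximate model of the action values by backward regression on a partition (Gordon, 1995; Györfi et al., 2002). When behavior policies change, the data in a cell can crowd into an ever smaller and unrepresentative part of it. We prevent this by weighting trajectories so that no edge carries too much weight. Reweighted regression of action values is also used by van der Laan & Kallus (2026), with occupancy ratios as the weights.

Fix $t$. A *flow* is a function $h\ge0$ of the path such that
$$\lambda[h|e_\tau]\le1\ \text{ for all }\tau\le t,\qquad\lambda[h|z_t]\le1.\tag{1}$$
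We construct flows below a given capacity $\kappa(x)\in[0,\infty]$. Take edge sets $E=(E_0,\dots,E_t)$ and $\eta\in(0,1]$. Call a path *open for $h$* if
$$e_\tau\in E_\tau\ \text{ and }\ \lambda[h|e_\tau]\le\tfrac12\ \text{ for all }\tau\le t,\qquad\lambda[h|z_t]\le\tfrac\eta2.$$
Starting from $h_0=0$, let
$$h_{j+1}:=\min\big\{\kappa,\ h_j+\tfrac\eta2\,\mathbf 1\{\text{open for }h_j\}\big\},$$
and let $h^{E,\eta}$ be the increasing limit. Lemma 2 shows that it is a flow. This greedy step is an elementary substitute for flow-cut duality (Ford & Fulkerson, 1956) and its analogue for marginal constraints (Kellerer, 1984).

The sets $\{f_\tau>0\}$ are unknown, so we mix over guesses. Fix countable algebras that generate the Borel sets of edges. Enumerate as $(E^j,\eta_j)_{j\ge1}$ all pairs with edge sets from these algebras and $1/\eta\in\mathbb N$. The *universal flow* is $\sum_j2^{-j}h^{E^j,\eta_j}$. A simpler alternative is the *flat flow*, $\mathbf 1\{N_t=\infty\}$.

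Let $\mathcal P_1,\mathcal P_2,\dots$ be nested partitions that generate the Borel sets of $\mathcal S\times\mathcal A$, with $|\mathcal P_k|\le k$. FWM runs in stages $k=1,2,\dots$. Stage $k$ sets $\hat q_t:=0$ for $t\ge\min\{k,L\}$, and always uses $\hat v_t(s):=\int\pi_e(a|s)\hat q_t(s,a)\,\alpha(da)$. For $t=\min\{k,L\}-1,\dots,0$ it does the following.

1. Let $b$ be the first unused trajectory and $\kappa:=k^{-5}\sum_{i\ge b}\ell_t^i$. Let $h^\star\le\kappa$ be the universal flow or the flat flow, according to the version being run.
2. Take the shortest block $I=\{b,\dots,b'\}$ for which $h:=\min\{h^\star,\,k^{-5}\sum_{i\in I}\ell_t^i\}$ satisfies $\lambda[h^\star-h]\le1/k$. It exists by dominated convergence.
3. Give trajectory $i\in I$ the following weight, evaluated on its own path and set to zero if a denominator vanishes:
$$w_i:=\frac{h}{\sum_{j\in I}\ell_t^j}\,\min\Big\{1,\frac{\ell_t^i}{p_t^i}\Big\}\le k^{-5}.$$
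4. On each cell of $\mathcal P_k$, let $\hat q_t$ be the $w_i$-weighted average of $Y_i:=R_t^{H_i}+\gamma\hat v_{t+1}(S_{t+1}^{H_i})$ over the $i\in I$ with $Z_t^{H_i}$ in the cell. If their total weight is zero, let it be zero.

The stage ends by averaging $\hat v_0(S_0)$ over the next $k^4$ trajectories. $\mathrm{FWM}(D_n)$ is the output of the last stage completed within $D_n$, or zero if there is none. All blocks and flows are deterministic. The pooled denominator in Step 3 comes from the balance heuristic of Veach & Guibas (1995).

**Theorem 1** (FWM – strongly consistent). *$\mathrm{FWM}(D_n)\to v(\pi_e)$ almost surely and in mean square in each of these cases:*

- ***Case 1:*** *Assumptions 2 and 4 hold and universal flows are used.*
- ***Case 2:*** *Assumption 3 holds and flat flows are used.*

**Proof** *See Appendix B.*

The proof uses rewards only through their bounds and conditional means. It therefore applies under partial observability if the observed history is taken as the state.

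## 7. Limits on All Estimators

A constant guess is correct for some MDP, so a converse must concern a family of MDPs. For $\varepsilon\in(0,1)$, let $\mathcal N_\varepsilon(M)$ contain the MDPs whose densities satisfy $\{f_t'>0\}=\{f_t>0\}$ and $f_t'\le f_t/(1-\varepsilon)$, and whose reward distributions are within $\varepsilon$ of those of $M$ in total variation. Their transition distributions are then also within $\varepsilon$ of those of $M$.

**Theorem 2** (Robust coverage is necessary). *Suppose that $\mathcal A$ is finite, the schedule is fixed, and $M$ violates Assumption 2. Then every $\mathcal N_\varepsilon(M)$ contains two MDPs such that no estimator is consistent for both.* **Proof** *See Appendix C.*

One might still hope for an estimator that is consistent on every MDP satisfying plain coverage. There is none.

**Theorem 3** (Plain coverage is not sufficient). *There is a fixed schedule of Markov policies, with $L=2$ and three actions, for which no estimator is consistent on all MDPs that satisfy Assumption 1 and have densities at most 2.* **Proof** *See Appendix D.*

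## 8. Flow-Anchored MAGIC (F-MAGIC) Estimator

MAGIC takes a convex combination of returns, and estimates the bias of each by its distance from an interval around the weighted doubly robust estimate. We add FWM as a return and center the interval there.

Let $\mathbf g$ be any finite vector of estimates computed from $D_n$, with one entry $g_\star=\mathrm{FWM}(D_n)$. The other entries may be MAGIC's off-policy $j$-step returns, built from any model, including one fitted to the same data. Let $\zeta_n\to0$ be positive constants. Let $\widehat{\mathbf b}(j)$ be $g_j$ minus its projection onto $[g_\star-\zeta_n,g_\star+\zeta_n]$. Let $\widehat\Omega$ be any positive semidefinite matrix with $\widehat\Omega(\star,\star)\le\zeta_n^2$, such as MAGIC's covariance estimate with one diagonal entry $\zeta_n^2$ appended. With $\Delta$ the simplex, define
$$\text{F-MAGIC}(D_n):=\widehat{\mathbf x}^\intercal\mathbf g,\qquad\widehat{\mathbf x}\in\arg\min_{\mathbf x\in\Delta}\mathbf x^\intercal[\widehat\Omega+\widehat{\mathbf b}\widehat{\mathbf b}^\intercal]\mathbf x.$$

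**Theorem 4** (F-MAGIC – strongly consistent under minimal coverage). *In either case of Theorem 1, F-MAGIC converges to $v(\pi_e)$ almost surely and in mean square. Moreover, if $\mathcal A$ is finite, the schedule is fixed, and $M$ satisfies Assumption 4, then the following are equivalent:*

1. *$M$ satisfies robust coverage.*
2. *F-MAGIC with universal flows is strongly consistent on all of $\mathcal N_\varepsilon(M)$, for every $\varepsilon\in(0,1)$.*
3. *Some estimator is consistent on all of $\mathcal N_\varepsilon(M)$, for some $\varepsilon\in(0,1)$.*

**Proof** *See Appendix E.*

Case 2 with $\ell_t^i=p_t^e/i$ covers the setting of Theorem 4 of Thomas & Brunskill. We do not rely on their proof. It infers almost sure convergence from vanishing mean squared error (their Lemma 3), which fails in general, as independent Bernoulli$(1/n)$ variables show.

## 9. Conclusion

Absolute continuity and bounded importance weights are much stronger than strong consistency requires. With finitely many actions and transition densities that have finite moments, the exact requirement is robust coverage. It is strictly weaker than infinite exposure of paths and strictly stronger than infinite visitation of state-action sets.

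## A. Preliminaries

Throughout this appendix $t$ is fixed. We first show that, under robust coverage, deleting a small set of edges can cut off only a small part of $K_t$.

**Lemma 1.** *Let Assumption 2 hold and $\varepsilon>0$. There is $\eta_0>0$ such that, for all edge sets $C_0,\dots,C_t$ of measure at most $\eta_0$, the set*
$$K_t\cap\Big\{\lambda\big[N_t\mathbf 1\{F_t>0,\ e_\tau\notin C_\tau\text{ for all }\tau\}\,\big|\,z_t\big]<\infty\Big\}\tag{2}$$
*has measure at most $\varepsilon$.*

*Proof.* Suppose not. Then for each $j\ge1$ there are sets $C_\tau^j$ of measure at most $2^{-j}$ for which the set $B_j$ in (2) has measure above $\varepsilon$. So $B:=\limsup_jB_j\subseteq K_t$ has measure at least $\varepsilon$.

Let $J_\tau(e):=1+\sup\{j:e\in C_\tau^j\}$, with $\sup\emptyset=0$. It is finite a.e. by the Borel–Cantelli lemma. Define
$$J:=\max_\tau J_\tau(e_\tau),\qquad G_m:=\lambda[N_t\mathbf 1\{F_t>0,\,J=m\}\,|\,z_t].$$
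A path with $J=m$ avoids the sets $C_\tau^j$ for every $j\ge m$, and each point of $B$ lies in some $B_j$ with $j\ge m$. Hence $G_m<\infty$ a.e. on $B$.

Choose decreasing constants $c_m\in(0,1]$ with $\lambda(B\cap\{c_mG_m>2^{-m}\})\le2^{-m}$. By Borel–Cantelli, $\sum_mc_mG_m<\infty$ a.e. on $B$. Set $\varphi_\tau:=c_{J_\tau}/(1+f_\tau)$, and $\varphi_\tau:=1$ where $J_\tau=\infty$. Then $F_t\prod_\tau\varphi_\tau\le c_J\mathbf 1\{F_t>0\}$ a.e. The conditional expectation in Assumption 2 is thus at most $\sum_mc_mG_m$, which is finite a.e. on $B$. This is a contradiction. ∎

Next we record what the greedy construction achieves.

**Lemma 2.** *The function $h=h^{E,\eta}$ is a flow with $h\le\kappa$ and $\lambda[h|z_t]\le\eta$. It vanishes unless $e_\tau\in E_\tau$ for all $\tau$. Also, $h=\kappa$ on almost every path that is open for $h$.*

*Proof.* An iteration increases $\lambda[h_j|e_\tau]$ by at most $1/2$, and only where it was at most $1/2$. It increases $\lambda[h_j|z_t]$ by at most $\eta/2$, and only where it was at most $\eta/2$. The bounds follow by induction and monotone convergence. Paths that leave $E$ are never open, so they receive no weight. Since $h_j\le h$, almost every path open for $h$ is open for every $h_j$. On such a path, $h_j=\min\{\kappa,j\eta/2\}\to\kappa$. ∎

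From now on, for $k>t$, write $h_k^\star$ and $h_k$ for the functions in Steps 1 and 2 of stage $k$ at time $t$. Both satisfy (1). Let
$$\nu_k:=\lambda[F_th_k\,|\,z_t].$$
This is the density that the weighted data simulates. The next lemma shows that it neither concentrates on small sets nor neglects $K_t$.

**Lemma 3.** *In both cases of Theorem 1:*

*(a) The family $(\nu_k)$ is uniformly integrable.*

*(b) For each $\varepsilon\in(0,1)$ there is $\theta>0$ such that $\lambda(K_t\cap\{\nu_k<\theta\})\le10\varepsilon$ for all large $k$.*

*Proof.* (a) In Case 2, $\nu_k\le\lambda[F_t|z_t]$, which is integrable. In Case 1, Hölder's inequality and (1) give, for every set $B$ of state-action pairs,
$$\lambda[\nu_k\mathbf 1_B]\le\lambda[h_k\mathbf 1_B]^{1/2}\prod_{\tau\le t}\lambda[h_kf_\tau^{2t+2}]^{\frac1{2t+2}}\le\lambda(B)^{1/2}\prod_{\tau\le t}\lambda[f_\tau^{2t+2}]^{\frac1{2t+2}}.$$

(b) It suffices to find $a,\theta'>0$, not depending on $k$, such that
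$$\lambda[h_k^\star\mathbf 1\{F_t\ge a\}\,|\,z_t]\ge\theta'\quad\text{on }K_t\text{ outside a set of measure at most }9\varepsilon.\tag{3}$$
Indeed, Markov's inequality gives $\lambda[h_k^\star-h_k|z_t]\le\theta'/2$ outside a set of measure $2/(k\theta')$. So (b) follows with $\theta=a\theta'/2$.

In Case 2 the left side of (3) does not depend on $k$. As $a\downarrow0$ it increases to a limit that is positive a.e. on $K_t$, by Assumption 3. This gives (3).

In Case 1, take $\eta_0$ from Lemma 1. Choose a pair $(E,\eta)=(E^j,\eta_j)$ from the enumeration such that
$$3\eta\le\eta_0,\qquad\lambda(E_\tau\,\triangle\,\{f_\tau>0\})\le\frac{\eta\varepsilon}{t+1}\ \text{ for all }\tau.$$
This choice does not depend on $k$. Let $\tilde h$ be the flow $h^{E,\eta}$ at stage $k$, so that $h_k^\star\ge2^{-j}\tilde h$. Define
$$C_\tau:=\{\lambda[\tilde h|e_\tau]>\tfrac12\}\cup(\{f_\tau>0\}\setminus E_\tau).$$
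Since $\lambda[\tilde h]\le\eta$, we have $\lambda(C_\tau)\le3\eta\le\eta_0$.

Consider the points $z_t$ at which $\lambda[\tilde h|z_t]\le\eta/2$. A path that ends at such a point, has $F_t>0$, and avoids every $C_\tau$ is open for $\tilde h$. By Lemma 2, at almost all of these points,
$$\lambda[\kappa\,\mathbf 1\{F_t>0,\ e_\tau\notin C_\tau\text{ for all }\tau\}\,|\,z_t]\le\eta/2.$$
The exposure $N_t$ equals $k^5\kappa$ plus an integrable function. So almost all of these points that lie in $K_t$ belong to the set (2). By Lemma 1, $\lambda[\tilde h|z_t]>\eta/2$ on $K_t$ outside a set of measure $\varepsilon$.

Finally, choose $a_0>0$ with $\lambda(0<f_\tau<a_0)\le\eta\varepsilon/(t+1)$ for all $\tau$, and let $a:=a_0^{t+1}$. By (1) and Lemma 2,
$$\lambda[\tilde h\mathbf 1\{F_t<a\}]\le\sum_{\tau\le t}\lambda(E_\tau\cap\{f_\tau<a_0\})\le2\eta\varepsilon.$$
Hence $\lambda[\tilde h\mathbf 1\{F_t<a\}|z_t]\le\eta/4$ outside a set of measure $8\varepsilon$. This proves (3) with $\theta'=2^{-j}\eta/4$. ∎

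## B. Consistency of FWM

Here we prove Theorem 1. We suppress the stage index $k$ on $\hat q_t$ and $\hat v_t$. Backward induction shows that $|Y_i|$ and $|\hat q_t|$ are at most $\Gamma$.

### B.1. Sampling Error

Fix $t$, and take $k>t$ so large that the floors are valid throughout the block $I$. The function $\hat v_{t+1}$ is determined before this block begins. Holding it fixed, let
$$u_k(z):=\mathbf E[R_t+\gamma\hat v_{t+1}(S_{t+1})\,|\,Z_t=z].$$
For each cell $P\in\mathcal P_k$, define
$$\hat m_P:=\sum_{i\in I}w_i\mathbf 1_P(Z_t^{H_i}),\qquad\hat y_P:=\sum_{i\in I}w_iY_i\mathbf 1_P(Z_t^{H_i}),$$
$$m_P:=\lambda[\nu_k\mathbf 1_P],\qquad y_P:=\lambda[\nu_ku_k\mathbf 1_P].$$

Given the earlier trajectories, path $i$ has density $F_tp_t^i$, and
$$F_tp_t^iw_i=F_th_k\,\ell_t^i\Big/\sum_{j\in I}\ell_t^j\quad\text{a.e.}$$
So the conditional means of the terms of $\hat m_P$ sum to $m_P$. By the Markov property, those of $\hat y_P$ sum to $y_P$. Because $w_i\le k^{-5}$, the conditional second moments sum to at most $k^{-5}m_P$ and $\Gamma^2k^{-5}m_P$, respectively.

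Let $\xi_k:=\sum_P\big(|\hat y_P-y_P|+3\Gamma|\hat m_P-m_P|\big)$. Orthogonality of martingale differences, the Cauchy–Schwarz inequality, and $|\mathcal P_k|\le k$ give
$$\mathbf E[\xi_k]\le4\Gamma k^{-5/2}\sum_P\sqrt{m_P}\le4\Gamma k^{-2}\lambda[\nu_k]^{1/2}.$$
This is summable by Lemma 3(a). So, almost surely, $\xi_k\to0$ for every $t$. We fix such an outcome, and the rest of the argument is deterministic.

### B.2. Backward Induction

Say that *time $t$ is $\delta$-accurate* if $(|\hat q_t-q_t|-\delta)_+\to0$ in measure on $K_t$ as $k\to\infty$. By boundedness, this is equivalent to $\lambda[d_t(|\hat q_t-q_t|-\delta)_+]\to0$. We show that if time $t+1$ is $\delta$-accurate, then time $t$ is $\gamma\delta$-accurate.

The Bellman equation and Jensen's inequality give
$$\lambda[d_t(|u_k-q_t|-\gamma\delta)_+]\le\gamma\,\lambda[d_{t+1}(|\hat q_{t+1}-q_{t+1}|-\delta)_+]\to0.\tag{4}$$
If $t=L-1$ then $u_k=q_t$, so the left side is zero with $\delta=0$.

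Since the partitions generate the Borel sets, there are $\mathcal P_k$-measurable functions $\bar q_k$ and sets $\bar K_k$ such that $|\bar q_k|\le\Gamma$, $\bar q_k\to q_t$ in measure, and $\lambda(\bar K_k\triangle K_t)\to0$. On a cell $P$ we have $\hat m_P\hat q_t=\hat y_P$, even when $\hat m_P=0$. Therefore
$$\begin{aligned}m_P|\hat q_t-\bar q_k|&\le|\hat y_P-\bar q_k\hat m_P|+2\Gamma|\hat m_P-m_P|\\&\le\lambda[\nu_k\mathbf 1_P|u_k-\bar q_k|]+|\hat y_P-y_P|+3\Gamma|\hat m_P-m_P|.\end{aligned}$$
Subtract $\gamma\delta m_P$, take positive parts, and sum over the cells in $\bar K_k$:
$$\lambda[\nu_k\mathbf 1_{\bar K_k}(|\hat q_t-\bar q_k|-\gamma\delta)_+]\le\lambda[\nu_k\mathbf 1_{\bar K_k}(|u_k-\bar q_k|-\gamma\delta)_+]+\xi_k.$$

On the right, the function multiplying $\nu_k$ is bounded, and by (4) it tends to zero in measure. By Lemma 3(a), the right side tends to zero. Lemma 3(b) then shows that $\mathbf 1_{\bar K_k}(|\hat q_t-\bar q_k|-\gamma\delta)_+\to0$ in measure on $K_t$. Replacing $\bar K_k$ and $\bar q_k$ by their limits completes the inductive step.

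If $L<\infty$, it follows that time 0 is $0$-accurate. If $L=\infty$, then $\gamma<1$ and every time $T$ is trivially $2\Gamma$-accurate, so time 0 is $2\Gamma\gamma^T$-accurate for all $T$. In both settings,
$$\lambda[d_0\hat q_0]\to\lambda[d_0q_0]=v(\pi_e).$$

The output of stage $k$ differs from $\lambda[d_0\hat q_0]$ by at most $\Gamma k^{-2}$ in expected absolute value. This is summable, so the difference tends to zero almost surely. Every stage uses finitely many trajectories, and so $\mathrm{FWM}(D_n)\to v(\pi_e)$ almost surely. Convergence in mean square follows from boundedness. ∎

## C. Necessity of Robust Coverage

Here we prove Theorem 2. Since Assumption 2 fails, there are a time $t$, positive functions $\varphi_\tau$, and a set $B\subseteq K_t$ of positive measure on which the conditional expectation in that assumption is bounded. Thus
$$\lambda\Big[F_tN_t\mathbf 1_B\prod_{\tau\le t}\varphi_\tau\Big]<\infty.\tag{5}$$

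We turn the $\varphi_\tau$ into transition densities, passing their normalizing factors backward in time. Let $m_{t+1}\equiv1$. For $\tau=t,\dots,0$, define
$$\psi_\tau(e_\tau):=\min\Big\{1,\ \frac{m_\tau(z_{\tau-1})\,\varphi_\tau(e_\tau)}{\max_am_{\tau+1}(s_\tau,a)}\Big\},$$
where $m_\tau(z_{\tau-1})$ is the least positive integer for which $\int f_\tau\psi_\tau\,d\mu_\tau(\cdot|z_{\tau-1})\ge1-\varepsilon$. The maximum is finite because $\mathcal A$ is finite, so this integer exists by monotone convergence. Here $m_0$ is a constant, and telescoping gives $\prod_\tau\psi_\tau\le m_0\prod_\tau\varphi_\tau$.

Set $f_\tau':=f_\tau\psi_\tau/\int f_\tau\psi_\tau\,d\mu_\tau$ for $\tau\le t$, and $f_\tau':=f_\tau$ afterward. These densities have the same zeros as $f_\tau$ and are at most $f_\tau/(1-\varepsilon)$. Their product satisfies
$$F_t'\le m_0(1-\varepsilon)^{-t-1}F_t\prod_\tau\varphi_\tau.$$
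By (5), under $f'$ almost surely only finitely many trajectories have $Z_t\in B$. The set $K_t$ is unchanged, so $\pi_e$ still reaches $B$ with some probability $c>0$.

Define two MDPs, $M^+$ and $M^-$, with transitions $f'$. Their rewards are those of $M$, with one exception. When $Z_t\in B$, with probability $\varepsilon$ the reward $R_t$ is replaced by a random sign with mean $\pm1/2$. Both MDPs lie in $\mathcal N_\varepsilon(M)$, and their values differ by $\varepsilon c\gamma^t>0$.

The states and actions have the same law in both. Given these, only finitely many rewards have different distributions, and those distributions are mutually absolutely continuous. So the two laws of the infinite data sequence are mutually absolutely continuous. An estimator that converges in probability to a constant under one law converges to the same constant under the other, so it cannot be consistent for both. ∎

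## D. Insufficiency of Plain Coverage

Here we prove Theorem 3. We hide a dependence between sampling and rewards in a finely divided random set, a device used by Robins & Ritov (1997). We repeat it at infinitely many scales.

### D.1. The Domain

Let $\gamma=1$, $\mathcal S=[0,1]\cup\{\partial\}$, and $\mathcal A=\{1,2,3\}$. The reference measure puts half its mass on $\partial$ and spreads the rest uniformly. The state $S_0$ is uniform on $[0,1]$. At time 0:

- Action 1 makes $S_1$ uniform on $[0,1]$.
- Action 2 gives $S_1$ a Lebesgue density $\omega(S_0,\cdot)\le1$ on $[0,1]$, with the remaining mass on $\partial$.
- Action 3 leads to $\partial$.

The only nonzero reward occurs when $S_1\in[0,1]$ and $A_1=1$. It is a random sign with mean $r(S_1)\in[0,1/2]$. The policy $\pi_e$ always takes action 1, so $v(\pi_e)=\int_0^1r$.

Trajectory $2m-1$ takes actions 1 and then 3. Trajectory $2m$ takes action 2 if $S_0\le m^{-1/2}$ and action 3 otherwise, and then takes action 1. All transition densities are at most 2, and the MDP $(\omega,r)$ satisfies plain coverage if
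$$\int_0^1\lfloor s^{-2}\rfloor\,\omega(s,s_1)\,ds=\infty\quad\text{for a.e. }s_1.\tag{6}$$
Suppose that an estimator $T_n$ is consistent whenever (6) holds.

### D.2. One Scale

**Lemma 4.** *Let $1/\sigma\in\mathbb N$ and suppose that $\omega(s,\cdot)\equiv s$ for $s\le\sigma$. For a set $G\subseteq[0,1]$ of length $\sigma$, form $M_G$ from $(\omega,r)$ by setting $r=1/2$ on $G$ and $\omega(s,\cdot)=(s/\sigma)\mathbf 1_G$ for $s\le\sigma$. For every large $n$, some $G$ gives $\Pr_{M_G}(T_n>1/4)>3/4$.*

*Proof.* Consider an auxiliary process with transitions $\omega$. Its reward has mean $1/2$ if $S_0\le\sigma$, and mean $(1-\sigma)r(S_1)+\sigma/2$ otherwise. Only finitely many trajectories can collect a reward with $S_0>\sigma$. So its data law is absolutely continuous with respect to that of the MDP $(\omega,1/2)$, which satisfies (6). Hence $T_n\to1/2$ in probability under the auxiliary process. Fix any $n$ for which $T_n>1/4$ has probability above $7/8$.

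Divide $[0,1]$ into $J$ equal cells, and each cell into $1/\sigma$ equal pieces. Let $G$ contain one piece of each cell, chosen uniformly and independently. The likelihood of a trajectory under $M_G$ depends on $G$ only through $\mathbf 1_G(S_1)$. Its average over $G$ is the auxiliary likelihood.

On the event that no two of the first $n$ values of $S_1$ share a cell, these indicators are independent. There the averaged joint likelihood equals the auxiliary one. This event has auxiliary probability at least $1-n^2/J$. For $J\ge8n^2$, the average of $\Pr_{M_G}(T_n>1/4)$ therefore exceeds $3/4$. ∎

### D.3. Infinitely Many Scales

Begin with $\omega(s,\cdot)\equiv s$, $r\equiv0$, and $\sigma_1=1/8$. At step $j$, do the following.

1. Apply Lemma 4 with $\sigma_j$ to obtain $n_j\ge j$, a set $G_j$, and an MDP $M_j$.
2. Choose $0<\sigma_j'<\min\{\sigma_j,1/(8n_j)\}$, and in $M_j$ reset $\omega(s,\cdot)\equiv s$ for $s\le\sigma_j'$.
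3. Choose $\sigma_{j+1}\le\sigma_j'/2$, the reciprocal of an integer, so that $\int_{\sigma_{j+1}}^{\sigma_j'}\lfloor s^{-2}\rfloor s\,ds\ge1$.

The limiting MDP has $\omega(s,\cdot)\equiv s$ on each interval $(\sigma_{j+1},\sigma_j']$, so it satisfies (6). Its value is at most $\frac12\sum_j\sigma_j\le1/8$.

It differs from $M_j$ only when $S_0\le\sigma_j'$ or $S_1\in\bigcup_{i>j}G_i$. Each of these events has probability at most $\sigma_j'$. The two laws of $D_{n_j}$ are thus within $2n_j\sigma_j'\le1/4$ in total variation. In the limiting MDP, $\Pr(T_{n_j}>1/4)\ge1/2$ for all $j$, which contradicts consistency. ∎

## E. Consistency of F-MAGIC

Here we prove Theorem 4. Since $\widehat{\mathbf b}(\star)=0$, placing all weight on $g_\star$ gives an objective value of at most $\zeta_n^2$. Because $\widehat\Omega$ is positive semidefinite, the minimizer satisfies $|\widehat{\mathbf x}^\intercal\widehat{\mathbf b}|\le\zeta_n$. Every entry of $\mathbf g-\widehat{\mathbf b}$ is within $\zeta_n$ of $g_\star$. Hence
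$$|\text{F-MAGIC}(D_n)-\mathrm{FWM}(D_n)|\le2\zeta_n,$$
and the first claim follows from Theorem 1.

Every member of $\mathcal N_\varepsilon(M)$ inherits Assumptions 2 and 4 from $M$, so statement 1 implies statement 2. Statement 2 plainly implies statement 3. Statement 3 implies statement 1 by Theorem 2. ∎

## F. Future Work

We do not know whether Assumption 4 can be removed from Case 1. Our converse uses a finite action set. It also allows transitions and rewards to depend on time. If an infinite-horizon MDP is known to be stationary, then data can be shared across time steps, and the exact condition in that setting remains open.
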